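\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lot}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{A Fair Mechanism with Price of Anarchy at most $\sqrt{n/2}+O(1)$\\ for Asymmetric One-Sided Allocation with Subadditive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the one-sided allocation problem, in which $m$ items are divided without money among $n$ multi-unit demand agents, each of whom has value $1$ for the set of all items. A mechanism is {\em fair} if every agent receives $m/n$ items in expectation. For additive valuations, Jiang, Ndiaye, Vetta and Wu~\cite{JNVW} proved that two fair mechanisms, Probabilistic Serial and Cardinal Probabilistic Serial, have price of anarchy $O(\sqrt n\cdot\log m)$, and that the performance of both deteriorates as $m$ grows. They asked about the gap to the $\Omega(\sqrt n)$ lower bound for fair mechanisms, and about non-additive valuations.

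We remove the dependence on $m$ by modifying the mechanism. Our first result is a fair variant of Cardinal Probabilistic Serial, with the same reports, whose price of anarchy is at most $\sqrt{n/2}+16$. This holds for every $m$, for all monotone subadditive valuations, and for coarse correlated equilibria. Our second result is that, when $m\ge n$, every fair mechanism that always has an equilibrium has price of anarchy at least $\sqrt{n/2}-1$, even for additive valuations. So for $m\ge n$ the best achievable price of anarchy is determined up to an additive constant. Our third result concerns arbitrary monotone valuations. Using reports of exponential size, we give a fair mechanism that is strategy-proof in expectation and has price of anarchy at most $7\sqrt n+4$.
\end{abstract}

\section{Introduction}

In the {\em one-sided allocation problem}, $m$ indivisible items are shared out among $n$ agents and no payments are made. The items might be the contents of an estate, shifts at a hospital, or players in a draft. In such applications $m$ is often far larger than $n$, so each agent receives a bundle, and the value of a bundle need not be the sum of the values of its items. A basic requirement is that all agents receive the same number of items in expectation. Following Jiang et al.~\cite{JNVW}, we call a mechanism with this property {\em fair}.

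How much social welfare must a fair mechanism lose when the agents act strategically? The guarantee in~\cite{JNVW} weakens as the number of items grows, and it assumes additive valuations. We show that both limitations can be avoided. For subadditive agents and $m\ge n$, we determine the best possible price of anarchy up to an additive constant.

\subsection{Background}

The case $m=n$ with one item per agent is the one-sided matching problem of Hylland and Zeckhauser~\cite{HZ79}. Two well-known mechanisms for it are Random Priority and the Probabilistic Serial (PS) mechanism of Bogomolnaia and Moulin~\cite{BM01}. Under PS, every agent consumes its favorite remaining item at unit speed, and the amounts consumed become probabilities. For unit-sum valuations, Christodoulou et al.~\cite{CFF15} showed that both mechanisms have price of anarchy $O(\sqrt n)$, and that this order is optimal among matching mechanisms.

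The work closest to ours is that of Jiang et al.~\cite{JNVW}, who allow any $m$ and additive multi-unit demands. They introduced Cardinal Probabilistic Serial (CPS), where an agent spreads its unit speed over the remaining items in proportion to its reported values. Their main theorem bounds the price of anarchy of CPS, and also of PS, by $O(\sqrt n\cdot\log m)$. They give a lower bound of $\Omega(\sqrt n)$ for all fair mechanisms, and one of $\Omega(\min\{n,\log m\})$ for PS and CPS. They close with two questions: the logarithmic gap between their upper bound and their bound for fair mechanisms, and the extension to non-additive valuations.

Bounds that do not involve $m$ are known if either fairness or strategic behavior is left out. In the Trading Post game of Shapley and Shubik~\cite{SS77}, each agent splits a budget over the items and each item is shared in proportion to the bids. Zhang~\cite{Z05} proved that its pure equilibria lose a factor $\Theta(\sqrt n)$ in the worst case; see also~\cite{FLZ09}, and~\cite{BGM} for Nash welfare. Trading Post is not fair, since one agent may win almost everything. In the absence of strategic behavior, Bei et al.~\cite{BLMS} proved that requiring bundles of nearly equal size costs a factor $\Theta(\sqrt n)$ for additive agents.

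\subsection{Overview and Results}

The lower bound for PS and CPS means that no sharper analysis of them can give $O(\sqrt n)$ for all $m$. We therefore change the mechanism, and we prove no new bound for PS or CPS themselves. The main change is that the speed an agent assigns to an item is {\em not} redirected when the item runs out. This turns CPS into a Trading Post. We then add a dummy consumer and a refill step to restore fairness, and a safe option to protect each agent's proportional share. The result, {\em Balanced Trading Post}, is defined in Section~\ref{sec:BTP}, after the model in Section~\ref{sec:model}.

Section~\ref{sec:bidding} analyzes two deviations available to an agent. Section~\ref{sec:POA} contains the proofs of our three results. All of them concern monotone valuations normalized to give value $1$ to the set of all items, and the upper bounds hold for coarse correlated equilibria.
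\begin{enumerate}
\item For subadditive agents and any $m$, Balanced Trading Post has price of anarchy at most $\sqrt{n/2}+16$ (Theorem~\ref{thm:main}).
\item For arbitrary monotone valuations and any $m$, a second fair mechanism is strategy-proof in expectation and has price of anarchy at most $7\sqrt n+4$ (Theorem~\ref{thm:monotone}). Here the agents report a value for every bundle.
\item For $m\ge n$, every fair mechanism that always has an equilibrium has price of anarchy at least $\sqrt{n/2}-1$, already for additive agents (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus both questions of~\cite{JNVW} are answered for the class of fair mechanisms. Section~\ref{sec:related} discusses the price of stability and compares our two mechanisms. Approximate and Bayes--Nash equilibria are treated in Appendix~\ref{app:bayes}.

Several ideas in the proofs come from earlier work. Bidding an independent sample of the equilibrium prices is a technique of Feldman et al.~\cite{FFGL13}, which Christodoulou, Sgouritsa and Tang~\cite{CST15} applied to proportional allocation with payments. We rescale the sample to a fixed budget and show that the leading constant is unaffected. Our second mechanism is built on the Partial Allocation mechanism of Cole, Gkatzelis and Goel~\cite{CGG13}. Running it on a random half of the agents, with gains measured from an outside option, follows the matching mechanism of Abebe et al.~\cite{ACGH20}. Adding a lottery that makes truthfulness strict follows Abreu and Matsushima~\cite{AM92}. Our lower bound combines the construction of~\cite{CFF15} with the large-bundle obstruction behind the bound of~\cite{BLMS}.

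\section{The One-Sided Allocation Problem}\label{sec:model}

Let $I$ be a set of $n\ge2$ agents and $J$ a set of $m\ge1$ items. As in~\cite{JNVW}, primes denote true valuations. Agent $i$ has a valuation $v'_i\colon 2^J\to[0,1]$. Throughout, valuations are {\em monotone} and {\em normalized}, meaning $v'_i(\emptyset)=0$ and $v'_i(J)=1$. A valuation is {\em subadditive} if $v'_i(S\cup S')\le v'_i(S)+v'_i(S')$ for all $S,S'\subseteq J$. The additive valuations correspond to the set $\U$ of {\em unit-sum} vectors, that is, non-negative vectors indexed by $J$ whose entries sum to $1$.

A mechanism takes a profile of reports $v=(v_i,v_{-i})$ and outputs a random partition of $J$ into one bundle per agent. It is {\em fair} if, at every profile, every bundle has expected size $m/n$. The {\em payoff} $u_i(v)$ is the expected true value of the bundle of agent $i$. A mechanism whose reports are valuations is {\em strategy-proof in expectation} if reporting $v'_i$ maximizes $u_i(\cdot,v_{-i})$ for every $v_{-i}$.

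A distribution $\mu$ over profiles is a {\em coarse correlated equilibrium} if
\[
\E_{v\sim\mu}\,u_i(v)\ \ge\ \E_{v\sim\mu}\,u_i(b,v_{-i})\qquad\text{for every agent $i$ and every report $b$.}
\]
Mixed and pure Nash equilibria are the cases where $\mu$ is a product distribution or a point mass. The {\em social welfare} of $\mu$ is $SW(\mu)=\sum_i\E_{v\sim\mu}\,u_i(v)$. The optimal welfare $OPT(v')$ is the maximum of $\sum_i v'_i(O_i)$ over all partitions $(O_i)_{i\in I}$ of $J$, with no restriction on the bundle sizes.

For given $n$ and $m$, the {\em price of anarchy} over a class of valuations is the supremum of $OPT(v')/SW(\mu)$ over all $v'$ in the class and all equilibria $\mu$ for $v'$. The {\em price of stability} uses the best equilibrium of each instance instead. Unless stated otherwise, equilibria are coarse correlated, so our upper bounds cover pure and mixed Nash equilibria too.

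\section{The Balanced Trading Post Mechanism}\label{sec:BTP}

If an item runs out at time $t_j$, then an agent must consume it at average speed $1/t_j$ per unit of probability obtained. So $1/t_j$ acts as a price. When all agents consume the items in the same order under PS, we have $t_j=j/n$, and these prices sum to $n(1+\frac12+\dots+\frac1m)$. The sum grows with $m$ because the same speed is reused on one item after another. In our mechanism speed is never reused, and the prices sum to at most $2n$.

\subsection{A Static Variant of Cardinal Probabilistic Serial}

Fix the integers
\[
K=\big\lceil16\sqrt{2n}\,\big\rceil\qquad\text{and}\qquad N=n+K.
\]
Each agent $i$ reports a vector $v_i\in\U$, whether or not its true valuation is additive. We split the report into a flat part and a remainder by setting
\[
\alpha_i=m\cdot\min_{j\in J}v_i(j)\in[0,1]\qquad\text{and}\qquad w_{ij}=v_i(j)-\frac{\alpha_i}{m}\ge0 .
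\]
Thus $\sum_jw_{ij}=1-\alpha_i$. Let $W_j=\sum_iw_{ij}$ and $W=\sum_jW_j=n-\sum_i\alpha_i$. Define the {\em scarcity} $\gamma$ and the {\em price} $p_j$ of item $j$ by
\begin{equation}\label{eq:prices}
\gamma=\frac{N}{W+K}\qquad\text{and}\qquad p_j=\frac nm+\gamma\, W_j .
\end{equation}
We write $p(S)=\sum_{j\in S}p_j$. There is one unit of each item, and {\em Balanced Trading Post} distributes it in three phases.

\begin{description}
\item[Phase 1 (flat shares).] Agent $i$ receives $\alpha_i/N$ of every item. The quantity of each item that remains is $1-(n-W)/N=1/\gamma$.

\item[Phase 2 (static consumption).] Until item $j$ runs out, agent $i$ consumes it at the constant speed $w_{ij}$, and a dummy consumes it at speed $n/(m\gamma)$. The total speed is $p_j/\gamma$, so item $j$ runs out at time $1/p_j$. Agent $i$ obtains $w_{ij}/p_j$ of it and the dummy obtains $\ell_j=n/(m\gamma p_j)>0$.

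\item[Phase 3 (refill).] The {\em deficit} of agent $i$ is $d_i=\frac mn-\frac{\alpha_im}{N}-\sum_j\frac{w_{ij}}{p_j}$. The holdings of the dummy are shared out in proportion to the deficits.
\end{description}
In total, the share of item $j$ held by agent $i$ is
\begin{equation}\label{eq:shares}
x_{ij}\ =\ \frac{\alpha_i}{N}+\frac{w_{ij}}{p_j}+d_i\cdot\frac{\ell_j}{\sum_{k\in J}\ell_k}.
\end{equation}
Finally, independently for each item $j$, agent $i$ is chosen as its owner with probability $x_{ij}$. The shares can be computed with $O(nm)$ arithmetic operations.

\begin{lemma}\label{lem:basic}
The deficits are non-negative, and Balanced Trading Post is a well-defined fair mechanism. It has a mixed Nash equilibrium for all valuations. At every profile, $\gamma\ge1$ and
\begin{equation}\label{eq:identity}
p(J)\ =\ 2n-K(\gamma-1).
\end{equation}
\end{lemma}
\begin{proof}
Since $N\ge n$ and $p_j\ge n/m$, agent $i$ obtains at most $\alpha_i\frac mn+(1-\alpha_i)\frac mn$ in the first two phases. So $d_i\ge0$. After Phase~2 the agents and the dummy hold $m$ units in total, and hence $\sum_id_i=\sum_j\ell_j$. It follows that $\sum_ix_{ij}=1$ and $\sum_jx_{ij}=m/n$.

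The denominators in (\ref{eq:prices}) and (\ref{eq:shares}) never vanish, so the shares are continuous on $\U^n$. The payoffs are polynomials in the shares. By Glicksberg's theorem~\cite{G52}, a game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium.

Lastly, $W\le n$ gives $\gamma\ge1$, and $p(J)+K\gamma=n+\gamma(W+K)=2n+K$.
\end{proof}

\subsection{Examples}

\begin{example}\label{ex:two}
Take two agents $A$ and $B$ and two items, so that $K=32$ and $N=34$. Suppose $A$ reports $(1,0)$ and $B$ reports $(\frac12,\frac12)$. Then $W=1$, $\gamma=\frac{34}{33}$ and $p=(\frac{67}{33},1)$. In Phase~1, agent $B$ receives $\frac1{34}$ of each item. In Phase~2, agent $A$ obtains $\frac{33}{67}$ of item~1, and the dummy collects the two items in the ratio $33:67$. After the refill, $A$ holds $(0.66,0.34)$ and $B$ holds $(0.34,0.66)$.

If $B$ reports $(0,1)$ instead, then $\gamma=1$ and $p=(2,2)$. Now $A$ ends with $(\frac34,\frac14)$ and $B$ with $(\frac14,\frac34)$.
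\end{example}

\begin{example}
To see the purpose of $K$, suppose it were $0$. An agent with a flat report would take $1/n$ of every item in Phase~1. If all other agents did so, then agent $i$ would be left with $1/n$ of every item, whatever it reported. So flat reports would form an equilibrium, even if $m=n$ and each agent valued only its own distinct item. The loss would be a factor of $n$. With our choice of $K$, a quantity $K/N=\Theta(1/\sqrt n)$ of each item always reaches Phase~2. Moreover, by (\ref{eq:identity}), high scarcity is offset by low prices.
\end{example}

\subsection{The Social Welfare of Equilibria}

Our point of comparison is the following theorem, which our proofs do not use.

\begin{theorem}[\cite{JNVW}]
For additive unit-sum valuations, the price of anarchy of both PS and CPS is $O(\sqrt n\cdot\log m)$ and $\Omega(\min\{n,\log m\})$.
\end{theorem}

Our main result, proved in Section~\ref{sec:UB}, removes the factor $\log m$ and weakens additivity to subadditivity.

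\begin{restatable}{theorem}{MainThm}\label{thm:main}
For all $n\ge2$ and $m\ge1$, and for normalized monotone subadditive valuations, the price of anarchy of Balanced Trading Post over coarse correlated equilibria is at most
\[
\sqrt{n/2}+16 .
\]
It is also at most $mN/n=(1+O(1/\sqrt n))\cdot m$.
\end{restatable}

In Section~\ref{sec:UB-mono} we drop subadditivity, at the cost of a larger constant and longer reports.

\begin{restatable}{theorem}{MonoThm}\label{thm:monotone}
For all $n\ge2$ and $m\ge1$, and for arbitrary normalized monotone valuations, there is a fair mechanism, in which the agents report entire valuations, that is strategy-proof in expectation and has price of anarchy at most $7\sqrt n+4$ over coarse correlated equilibria.
\end{restatable}

The matching lower bound is proved in Section~\ref{sec:LB}.

\begin{restatable}{theorem}{LowerThm}\label{thm:lower}
Fix one of the following notions: pure Nash, mixed Nash, or coarse correlated equilibrium. Take a fair mechanism, with arbitrary report spaces, that has such an equilibrium for all additive unit-sum valuations. Its price of anarchy for this notion and these valuations is at least
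\begin{enumerate}
\item[(a)] $\sqrt{n/2}-1$, if $m\ge n$;
\item[(b)] $\frac12\min\{m,\lfloor\sqrt n\rfloor\}$, for every $m$;
\item[(c)] $(1-o(1))\sqrt{n/2}$ if $m/\sqrt n\to\infty$, and $(1-o(1))\,m$ if $m/\sqrt n\to0$, as $n\to\infty$.
\end{enumerate}
\end{restatable}

Lemma~\ref{lem:basic} and Theorems~\ref{thm:main} and~\ref{thm:lower} combine as follows.

\begin{corollary}
Consider additive or subadditive valuations, and mixed Nash or coarse correlated equilibria. The best price of anarchy among fair mechanisms that always have an equilibrium is $\Theta(\min\{m,\sqrt n\})$. For $m\ge n$ it lies between $\sqrt{n/2}-1$ and $\sqrt{n/2}+16$.
\end{corollary}

\section{Flat and Sampled Bidding}\label{sec:bidding}

We bound the equilibrium payoff of an agent using two deviations. The first secures nearly a proportional share. The second secures a fraction of the value of a bundle that depends on the expected price of that bundle.

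Throughout this section, fix an agent $i$ with a subadditive valuation. For $x\in[0,1]^J$, let $F(x)$ be the expected value to $i$ of a random set that contains each item $j$ independently with probability $x_j$. Then $F$ is non-decreasing, and the payoff of $i$ is $F$ evaluated at its vector of shares. Let $\one_S$ be the indicator vector of $S$. The next lemma is standard; compare Feige~\cite{F09}.

\begin{lemma}\label{lem:F}
If $x,y,z\in[0,1]^J$ and $z\le x+y$, then $F(z)\le F(x)+F(y)$. Consequently, $F(\frac1k\one_S)\ge\frac1k v'_i(S)$ for every $S\subseteq J$ and every integer $k\ge1$.
\end{lemma}
\begin{proof}
Draw independent uniform variables $\xi_j\in[0,1]$. As $z_j-y_j\le x_j$, we have
\[
\{j:\xi_j<z_j\}\ \subseteq\ \{j:\xi_j<x_j\}\cup\{j:z_j-y_j\le\xi_j<z_j\}.
\]
The first two sets have expected values $F(z)$ and $F(x)$. The third contains each $j$ independently with probability at most $y_j$, so its expected value is at most $F(y)$. Monotonicity and subadditivity give the first claim. Applying it $k-1$ times gives $v'_i(S)=F(\one_S)\le k\,F(\frac1k\one_S)$.
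\end{proof}

\subsection{Flat Bidding}

An agent bids {\em flat} if it reports $(\frac1m,\dots,\frac1m)$.

\begin{lemma}\label{lem:flat}
Against any $v_{-i}$, flat bidding gives agent $i$ a payoff of at least $1/N$.
\end{lemma}
\begin{proof}
Here $\alpha_i=1$, so $x_{ij}\ge1/N$ for every $j$. Apply Lemma~\ref{lem:F} with $S=J$ and $k=N$.
\end{proof}

\subsection{Sampled Bidding}

At the other extreme are reports with no flat part. Their effect can be bounded using the prices and the scarcity {\em before} the deviation.

\begin{lemma}\label{lem:deviate}
Let the profile $v$ have prices $p$ and scarcity $\gamma$, and let $b\in\U$ have a zero entry. At the profile $(b,v_{-i})$, the share of item $j$ held by agent $i$ is at least $b(j)/(p_j+\gamma\, b(j))$.
\end{lemma}
\begin{proof}
After the deviation, agent $i$ has $\alpha_i=0$ and $w_{ij}=b(j)$. So $W$ does not decrease, and the scarcity does not increase. Also, $W_j$ increases by at most $b(j)$. The new price of $j$ is therefore at most $p_j+\gamma\,b(j)$. The claim follows from (\ref{eq:shares}), in which all three terms are non-negative.
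\end{proof}

Let $\emptyset\ne S\subsetneq J$. For a profile $v$ with prices $p$, let $b_S(v)\in\U$ be the report with entries $p_j/p(S)$ for $j\in S$ and $0$ for $j\notin S$. Given a distribution $\mu$ over profiles, {\em sampled bidding} for $S$ means drawing a private sample $\hat v\sim\mu$ and reporting $b_S(\hat v)$. Let $\bar p$ and $\bar\gamma$ be the expected prices and the expected scarcity under $\mu$.

A sampled bid may win almost nothing of some items of $S$. However, those are the items on which it would do well if the sample and the actual profile were exchanged. The next lemma makes this precise. The coefficient of $\bar p(S)$ in it is exactly $1$, which is why subadditive agents have the same leading constant as additive agents.

\begin{lemma}\label{lem:sample}
Let $\mu$ be any distribution over profiles and let $\emptyset\ne S\subsetneq J$. If $v$ and $\hat v$ are drawn independently from $\mu$, then
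\[
\E\,u_i\big(b_S(\hat v),v_{-i}\big)\ \ge\ \frac{v'_i(S)}{\bar p(S)+4\bar\gamma}.
\]
\end{lemma}
\begin{proof}
Let $(p,\gamma)$ and $(\hat p,\hat\gamma)$ be the prices and scarcities of $v$ and $\hat v$. Let $x$ be the vector of shares of agent $i$ at $(b_S(\hat v),v_{-i})$, and let $\hat x$ be its vector of shares at $(b_S(v),\hat v_{-i})$. By symmetry, $x$ and $\hat x$ have the same distribution. Put
\[
G=\sqrt{p(S)\,\hat p(S)}\qquad\text{and}\qquad g=\max\{\gamma,\hat\gamma\}.
\]
Fix $j\in S$, and let $a=p_j\,\hat p(S)/\hat p_j$ and $\hat a=\hat p_j\,p(S)/p_j$. Then $a\hat a=G^2$, so $c=a+\hat a$ is at least $2G$. Both reports have a zero entry because $S\neq J$. Hence Lemma~\ref{lem:deviate} gives
\[
x_j+\hat x_j\ \ge\ \frac1{a+g}+\frac1{\hat a+g}\ =\ \frac{c+2g}{G^2+gc+g^2}\ \ge\ \frac{2}{G+2g}.
\]
The last step holds because
\[
(c+2g)(G+2g)-2(G^2+gc+g^2)\ =\ (c-2G)G+2gG+2g^2\ \ge\ 0 .
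\]
The lower bound on $x_j+\hat x_j$ is the same for all $j\in S$. So $x+\hat x\ge\frac1k\one_S$ for $k=\lceil G/2+g\rceil$, and Lemma~\ref{lem:F} yields
\[
F(x)+F(\hat x)\ \ge\ \frac{v'_i(S)}{k}.
\]
Since $\gamma,\hat\gamma\ge1$, we have $g+1\le\gamma+\hat\gamma$. By the AM--GM inequality, $G\le\frac12(p(S)+\hat p(S))$. Thus
\[
k\ \le\ \frac G2+g+1\ \le\ \frac{p(S)+\hat p(S)}4+\gamma+\hat\gamma ,
\]
and $\E\,k\le\frac12\bar p(S)+2\bar\gamma$. By Jensen's inequality,
\[
2\,\E F(x)\ \ge\ v'_i(S)\cdot\E\Big[\frac1k\Big]\ \ge\ \frac{v'_i(S)}{\frac12\bar p(S)+2\bar\gamma}.\qedhere
\]
\end{proof}

\section{The Price of Anarchy}\label{sec:POA}

We prove the upper bound for subadditive agents in Section~\ref{sec:UB} and the one for monotone valuations in Section~\ref{sec:UB-mono}. The lower bound follows in Section~\ref{sec:LB}.

\subsection{An Upper Bound on the Price of Anarchy for Subadditive Valuations}\label{sec:UB}

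The following lemma turns the guarantees of Section~\ref{sec:bidding} into a bound on the optimal welfare.

\begin{lemma}\label{lem:aggregate}
Let $\bar p$ and $\bar\gamma$ be the expected prices and scarcity under some distribution over profiles. Suppose the numbers $\pi_1,\dots,\pi_n$ satisfy
\begin{equation}\label{eq:guarantees}
\pi_i\ge\frac1N\qquad\text{and}\qquad\pi_i\ge\frac{v'_i(S)}{\bar p(S)+4\bar\gamma}\qquad\text{for all $i\in I$ and $S\subsetneq J$.}
\end{equation}
Then $OPT(v')\le\big(\sqrt{n/2}+16\big)\sum_i\pi_i$.
\end{lemma}
\begin{proof}
Write $r=\sqrt{n/2}\ge1$ and $\pi=\sum_i\pi_i\ge n/N$. Let $(O_i)$ be an optimal partition. If some $O_i$ equals $J$, then $OPT(v')=1$. As $K\le16n$, this gives $OPT(v')/\pi\le N/n\le17\le r+16$. So assume that every $O_i$ is a proper subset of $J$.

Put $P_i=\bar p(O_i)$ and $\delta_i=\pi_i-1/N\ge0$. Taking expectations in (\ref{eq:identity}),
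\[
Q\ :=\ \sum_iP_i\ =\ 2n-K(\bar\gamma-1)\ \le\ 2n .
\]
By (\ref{eq:guarantees}), and since $\min\{1,y\}\le\sqrt y$ for $y\ge0$,
\[
v'_i(O_i)\ \le\ \min\Big\{1,\ 4\bar\gamma\pi_i+\frac{P_i}N+\delta_iP_i\Big\}\ \le\ 4\bar\gamma\pi_i+\frac{P_i}N+\sqrt{\delta_iP_i}.
\]
Summing over the agents and applying the Cauchy--Schwarz inequality gives
\[
OPT(v')\ \le\ 4\bar\gamma\pi+\frac QN+\sqrt{Q\Big(\pi-\frac nN\Big)} .
\]
Now $Q/N\le2n/N\le2\pi$. Also $2\sqrt{\frac nN(\pi-\frac nN)}\le\pi$ by the AM--GM inequality. Using $\sqrt{1-y}\le1-y/2$, we obtain
\[
\frac{OPT(v')}{\pi}\ \le\ 4\bar\gamma+2+\sqrt{\frac N2}\cdot\sqrt{\frac{Q}{2n}}
\ \le\ 6+\sqrt{\frac N2}+(\bar\gamma-1)\bigg(4-\sqrt{\frac N2}\cdot\frac K{4n}\bigg).
\]
Our choice of $K$ ensures that $\sqrt{N/2}\cdot K\ge\sqrt{n/2}\cdot16\sqrt{2n}=16n$. So the last term is at most $0$. Finally, $K\le32r+1$, so $N/2\le r^2+16r+\frac12\le(r+8)^2$. Hence $OPT(v')/\pi\le r+14$ in this case.
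\end{proof}

\MainThm*
\begin{proof}
Let $\mu$ be a coarse correlated equilibrium and let $\pi_i=\E_{v\sim\mu}\,u_i(v)$. No fixed report earns agent $i$ more than $\pi_i$. Hence neither does a random report drawn independently of $v$. So Lemmas~\ref{lem:flat} and~\ref{lem:sample} give (\ref{eq:guarantees}), the case $S=\emptyset$ being trivial. Lemma~\ref{lem:aggregate} proves the first bound.

For the second bound, a partition has at most $m$ non-empty bundles, so $OPT(v')\le m$. On the other hand, $SW(\mu)\ge n/N$.
\end{proof}

\subsection{An Upper Bound on the Price of Anarchy for Monotone Valuations}\label{sec:UB-mono}

When items are complements, allocating them independently can destroy their value. Our second mechanism, {\em Balanced Partial Allocation}, therefore works with lotteries over bundles.

\subsubsection{The Mechanism.}

Each agent reports a normalized monotone valuation $v_i$. Define its reported and true {\em surplus} functions by
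\[
\sigma_i(S)=v_i(S)-\frac{|S|}m\qquad\text{and}\qquad\sigma'_i(S)=v'_i(S)-\frac{|S|}m .
\]
A random bundle of expected size $m/n$ is worth $1/n$ plus its expected true surplus. Both $\emptyset$ and $J$ have surplus $0$. So we can correct the expected size of a bundle by moving probability between $\emptyset$ and $J$, and this does not change the surplus.

With probability $\frac9{10}$ the mechanism runs the following {\em bargaining procedure}.
\begin{enumerate}
\item Choose a uniformly random set $T$ of $\lfloor n/2\rfloor$ {\em traders}. A trader $i$ is {\em active} if $\sigma_i(S)>0$ for some $S$. Let $A$ be the set of active traders.

\item Let $\Lot$ be the polytope of lotteries over tuples $(S_i)_{i\in T}$ of disjoint bundles such that $\E|S_i|\le2m/n$ for all $i\in T$. For $x\in\Lot$ write $\sigma_i(x)=\E_x\,\sigma_i(S_i)$, and likewise $\sigma'_i(x)$. For $B\subseteq A$ put
\[
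\Pi_B(x)=\prod_{i\in B}\max\{\sigma_i(x),0\}\qquad\text{and}\qquad\Pi^*_B=\max_{x\in\Lot}\Pi_B(x).
\]
Let $x^*$ be the lexicographically first maximizer of $\Pi_A$. Set $f_i=\Pi_{A\setminus\{i\}}(x^*)/\Pi^*_{A\setminus\{i\}}$ for $i\in A$, and $f_i=0$ for $i\in T\setminus A$.

\item Exactly one of the following events occurs.
\begin{itemize}
\item With probability $\frac12$, draw $(S_i)_{i\in T}$ from $x^*$. Each trader $i$ independently receives $S_i$ with probability $f_i$, and nothing otherwise.
\item For each $i\in T$, with probability $\lambda_i=\frac1n-\frac{f_i}{2m}\,\E_{x^*}|S_i|$, trader $i$ receives $J$.
\item With the remaining probability, the traders receive nothing.
\end{itemize}

\item All unallocated items go to one uniformly random agent outside $T$.
\end{enumerate}
With probability $\frac1{10}$ it runs the following {\em scoring procedure}. Choose a uniformly random agent $i$. Let $z_i=\sigma_i/\|\sigma_i\|_2$, viewed as a vector indexed by bundles, with $z_i=0$ if $\sigma_i=0$. Agent $i$ receives each bundle $S\notin\{\emptyset,J\}$ with probability $2^{-m-2}(1+z_i(S))$. The remaining probability is split between $\emptyset$ and $J$ so that the expected size is $m/2$. The other items go to one uniformly random agent different from $i$.

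\begin{lemma}\label{lem:BPA-fair}
Balanced Partial Allocation is a well-defined fair mechanism. In the bargaining procedure, conditional on $T$, the payoff of trader $i$ is $\frac1n+\frac12f_i\,\sigma'_i(x^*)$.
\end{lemma}
\begin{proof}
Consider a lottery that, with a small probability for each $i\in B$, gives $i$ a bundle of positive reported surplus and gives nothing to the others, and that otherwise allocates nothing. It shows that $\Pi^*_B>0$. So $f_i\in[0,1]$ and $0\le\lambda_i\le1/n$, and hence $\sum_{i\in T}\lambda_i\le\frac12$. Trader $i$ receives $\frac12f_i\,\E_{x^*}|S_i|+\lambda_im=m/n$ items in expectation. By symmetry, so does each agent outside $T$. The payoff formula follows from $\sigma'_i(\emptyset)=\sigma'_i(J)=0$.

In the scoring procedure, $|z_i(S)|\le1$. So the bundles other than $\emptyset$ and $J$ have non-negative probabilities, with sum at most $\frac12$. The probability required for $J$ then lies in $[0,\frac12]$. Each agent receives $\frac1n\cdot\frac m2+\frac{n-1}n\cdot\frac1{n-1}\cdot\frac m2=\frac mn$ items in expectation.
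\end{proof}

\subsubsection{The Analysis.}

Call a profile {\em faithful} if $\sigma_i$ is a positive multiple of $\sigma'_i$ for every agent with $\sigma'_i\ne0$. An agent with $\sigma'_i=0$ has payoff $1/n$ at every profile, so we make no assumption about its report.

\begin{lemma}\label{lem:faithful}
Balanced Partial Allocation is strategy-proof in expectation. In any coarse correlated equilibrium, the profile is faithful with probability $1$.
\end{lemma}
\begin{proof}
Fix $i$ and $v_{-i}$. In the bargaining procedure, the report of $i$ matters only if $i\in T$. Fix such a $T$ and let $B$ be the set of active traders other than $i$. Neither $B$ nor $\Pi_B$ depends on the report of $i$. By Lemma~\ref{lem:BPA-fair}, any report earns either $\frac1n$ or $\frac1n+\sigma'_i(x)\,\Pi_B(x)/(2\Pi_B^*)$ for some $x\in\Lot$. This is at most
\[
\frac1n+\frac1{2\Pi^*_B}\cdot\max_{x\in\Lot}\Big(\max\{\sigma'_i(x),0\}\cdot\Pi_B(x)\Big).
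\]
The truthful report attains this bound. Indeed, if it makes $i$ active then $x^*$ attains the maximum, and otherwise the maximum is $0$.

In the scoring procedure, the report of $i$ matters only if $i$ is the chosen agent. Its payoff is then
\[
\frac12+2^{-m-2}\Big(\sum_{S\subseteq J}\sigma'_i(S)+\langle\sigma'_i,z_i\rangle\Big).
\]
By the Cauchy--Schwarz inequality, truthful reporting maximizes this. If $\sigma'_i\ne0$, it is strictly better than any report for which $\sigma_i$ is not a positive multiple of $\sigma'_i$.

So switching to the truth never hurts an agent, and at an unfaithful profile it strictly helps some agent. In an equilibrium the expected gain from this switch is at most $0$ for every agent. Hence unfaithful profiles have probability $0$.
\end{proof}

Next we compare $x^*$ with an optimal partition $(O_i)_{i\in I}$. The first claim below is the guarantee of~\cite{CGG13}, whose short proof we repeat in our setting. The second claim needs an extra step, because the optimal bundles may violate the size constraints of $\Lot$.

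\begin{lemma}\label{lem:bargain}
Fix a faithful profile and a set of traders $T$, and let $D=\{i\in T:\sigma'_i(O_i)>0\}$. Then $f_i\ge1/e$ for all $i\in A$. Moreover, each $i\in D$ is active and has $\sigma'_i(x^*)>0$, and
\[
\sum_{i\in D}\frac{\sigma'_i(O_i)}{\sigma'_i(x^*)}\ \le\ n .
\]
\end{lemma}
\begin{proof}
As $\Pi^*_A>0$, we have $\sigma_i(x^*)>0$ for all $i\in A$. The derivative of $\sum_{i\in A}\ln\sigma_i$ at $x^*$ in the direction of any $x\in\Lot$ is at most $0$. That is,
\begin{equation}\label{eq:FOC}
\sum_{i\in A}\frac{\sigma_i(x)}{\sigma_i(x^*)}\ \le\ |A|\qquad\text{for all }x\in\Lot .
\end{equation}
Take $i\in A$. If $|A|=1$ then $f_i=1$. Otherwise let $x$ maximize $\Pi_{A\setminus\{i\}}$, where we may assume that $x$ always gives $\emptyset$ to $i$. In (\ref{eq:FOC}) the term for $i$ is then $0$, and the other terms are positive with product $1/f_i$. By the AM--GM inequality, $1/f_i\le\big(\frac{|A|}{|A|-1}\big)^{|A|-1}\le e$.

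For $i\in D$, faithfulness makes $\sigma_i$ a positive multiple of $\sigma'_i$. So $i$ is active and $\sigma'_i(x^*)>0$. Let $q_i=n|O_i|/(2m)$, so that $\sum_{i\in D}q_i\le n/2$. Choose $\eta\in(0,1)$ with $\eta(1+q_i)\le1$ for all $i\in D$, and define a lottery $x$ as follows. With probability $\eta$, give $O_i$ to each $i\in D$ and nothing to the other traders. With probability $1-\eta$, draw from $x^*$, and then replace the bundle of each $i\in D$ by $\emptyset$ with probability $\eta q_i/(1-\eta)$.

The expected bundle size of $i\in D$ is at most $(1-\eta-\eta q_i)\frac{2m}n+\eta q_i\frac{2m}n\le\frac{2m}{n}$. The expected sizes of the other traders do not increase. Thus $x\in\Lot$, and (\ref{eq:FOC}) reads
\[
(1-\eta)|A|-\eta\sum_{i\in D}q_i+\eta\sum_{i\in D}\frac{\sigma_i(O_i)}{\sigma_i(x^*)}\ \le\ |A| .
\]
So the last sum is at most $|A|+n/2\le n$. Its terms are unchanged when $\sigma_i$ is replaced by $\sigma'_i$.
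\end{proof}

\MonoThm*
\begin{proof}
By Lemmas~\ref{lem:BPA-fair} and~\ref{lem:faithful}, it suffices to bound the welfare of Balanced Partial Allocation at a faithful profile. Let $\theta=\lfloor n/2\rfloor/n\ge\frac13$, and let $SW_T$ be the welfare of the bargaining procedure conditional on $T$. With $D$ as in Lemma~\ref{lem:bargain}, put $Y=\sum_{i\in D}\sigma'_i(x^*)$.

Every trader has $f_i\,\sigma'_i(x^*)\ge0$. This is clear if $i$ is inactive or $\sigma'_i=0$, and otherwise it follows from faithfulness. So Lemmas~\ref{lem:BPA-fair} and~\ref{lem:bargain} give
\[
SW_T\ \ge\ \theta+\frac Y{2e}\ \ge\ \sqrt{\frac{2\theta Y}{e}} .
\]
Since $\sigma'_i(O_i)\le1$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:bargain} give
\[
\sum_{i\in T}\sigma'_i(O_i)\ \le\ \sum_{i\in D}\sqrt{\sigma'_i(O_i)}\ \le\ \sqrt{nY}\ \le\ \sqrt{\frac{en}{2\theta}}\cdot SW_T .
\]
Now average over $T$. Each agent is a trader with probability $\theta$, and $\sum_{i\in I}\sigma'_i(O_i)=OPT(v')-1$. Using also $SW_T\ge\theta\ge\frac13$, we get
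\[
OPT(v')\ \le\ 1+\sqrt{\frac{en}{2\theta^3}}\cdot\E\,SW_T\ \le\ \Big(3+\sqrt{27en/2}\Big)\cdot\E\,SW_T .
\]
The welfare of the mechanism is at least $\frac9{10}\,\E\,SW_T$. As $\sqrt{27e/2}<6.1$, the price of anarchy is at most $\frac{10}9(3+6.1\sqrt n)\le7\sqrt n+4$.
\end{proof}

\subsection{A Lower Bound on the Price of Anarchy}\label{sec:LB}

A fair mechanism faces two obstacles. It cannot tell a strong preference for an item from a mild one, and it cannot often give an agent a large bundle. These obstacles can be placed on disjoint sets of items in one instance. They correspond to the two terms of the price in (\ref{eq:prices}), each of which sums to at most $n$ over the items.

\begin{lemma}\label{lem:LB}
Take a mechanism as in Theorem~\ref{thm:lower}, and integers $k\ge1$ and $h\ge0$ with $k+h\le\min\{n,m\}$. Let $g=\lfloor(n-h)/k\rfloor$ and, if $h>0$, let $s=\lfloor(m-k)/h\rfloor$. Then the price of anarchy is at least
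\[
(k+h)\Big/\Big(\frac{n-k-h}n+\frac kg+\frac{hm}{ns}\Big),
\]
where the last term is omitted if $h=0$.
\end{lemma}
\begin{proof}
Set aside $k$ {\em contested} items and, among the other items, $h$ disjoint {\em blocks} of $s$ items each. We define additive valuations. For each contested item, a group of $g$ agents has value $1$ for that item. For each block, one agent has value $1/s$ for each item in the block. This uses $kg+h\le n$ agents, and any others have value $1/m$ for every item.

Let $\mu$ be an equilibrium of this instance. In each group, select an agent who receives the item of that group with probability at most $1/g$ under $\mu$. Fix $\varepsilon\in(0,1)$. For each group member who was not selected, replace the valuation $v'_i$ by
\[
(1-\varepsilon)\cdot\Big(\frac1m,\dots,\frac1m\Big)+\varepsilon\, v'_i .
\]
The mechanism is fair, so at every profile the payoff of this agent changes from $u_i$ to $(1-\varepsilon)/n+\varepsilon u_i$. This is an increasing affine transformation. Hence $\mu$ is an equilibrium, of the same kind, of the new instance.

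In the new instance, the optimal welfare is at least $k+h$: give each selected agent its item and each block agent its block. Under $\mu$, a selected agent has payoff at most $1/g$. A block agent receives $m/n$ items in expectation, so it has payoff at most $m/(ns)$. Each of the other $n-k-h$ agents has payoff at most $1/n+\varepsilon$. Letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\LowerThm*
\begin{proof}
Let $r=\sqrt{n/2}$.

(a) The price of anarchy is at least $1$, so we may assume $r\ge2$. Apply Lemma~\ref{lem:LB} with $k=h=\lfloor r\rfloor$. Put $\kappa=k/r$ and $\tau=1-2k/n=1-\kappa/r$. Both numbers lie in $[1-\frac1r,1]$. We have $g\ge(n-2k)/k=n\tau/k$. Since $m\ge n$, we also have $s\ge(m-2k)/k\ge m\tau/k$. The denominator in Lemma~\ref{lem:LB} is therefore at most $\tau+2k^2/(n\tau)=\tau+\kappa^2/\tau$. So the price of anarchy is at least
\[
\frac{2r\kappa\tau}{\kappa^2+\tau^2}\ =\ r-\frac{r(\kappa-\tau)^2}{\kappa^2+\tau^2}\ \ge\ r-\frac r{2(r-1)^2}\ \ge\ r-1 .
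\]

(b) Take $h=0$ and $k=\min\{m,\lfloor\sqrt n\rfloor\}$. Then $g\ge k$, so the denominator is at most $2$.

(c) If $m/\sqrt n\to\infty$, take $k=h=\lfloor r\rfloor$. Then $g\sim n/r$ and $s\sim m/r$, so the denominator tends to $1+\frac12+\frac12$, while the numerator is asymptotic to $2r$. If $m/\sqrt n\to0$, take $h=0$ and $k=m$. Then the denominator tends to $1$.
\end{proof}

\section{Related Problems}\label{sec:related}

\subsection{The Price of Stability}

The blocks in Lemma~\ref{lem:LB} limit the welfare of every fair outcome, as in~\cite{BLMS}. So selecting the best equilibrium does not improve the order of our bounds.

\begin{corollary}
Let $m\ge\sqrt n$. The price of stability is $\Theta(\sqrt n)$ for Balanced Trading Post with subadditive valuations, and for Balanced Partial Allocation with monotone valuations.
\end{corollary}
\begin{proof}
Both mechanisms always have equilibria, so the upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:monotone}. For the lower bound, let $h=\lfloor\sqrt n\rfloor$ additive agents spread their value evenly over disjoint blocks of $s=\lfloor m/h\rfloor\ge m/(2h)$ items. Let the other agents have value $1/m$ for every item. The optimal welfare is at least $h$, and a fair mechanism has welfare at most $1+hm/(ns)\le3$ at every profile.
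\end{proof}

\subsection{The Relative Merits of the Two Mechanisms}

Balanced Trading Post asks each agent for $m$ numbers, and its outcome has a closed form. Its guarantee degrades gradually when the agents optimize only approximately (Appendix~\ref{app:bayes}). On the other hand, we have shown only that it has mixed equilibria, not pure ones. It can also leave obvious gains unrealized. In Example~\ref{ex:two}, two agents who report disjoint interests each get their own item with probability $\frac34$, whereas CPS would give it to them with certainty.

Balanced Partial Allocation accommodates complements, and truthful reporting is always a pure equilibrium. However, its reports have exponential size, and we do not claim that it runs in polynomial time. The incentive that excludes unfaithful profiles is exponentially small in $m$, so our analysis of it applies only to exact equilibria.

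\section{Conclusion}

A fair mechanism need not lose more welfare as the number of items grows. For subadditive agents and $m\ge n$, the best price of anarchy is $\sqrt{n/2}$ up to an additive constant, and the order $\sqrt n$ persists for all monotone valuations. We do not know whether the leading constant $1/\sqrt2$ can be attained by a strategy-proof mechanism, or for arbitrary monotone valuations. We have also not determined the leading constant when $m=\Theta(\sqrt n)$.

\appendix

\section{Approximate and Bayes--Nash Equilibria}\label{app:bayes}

A distribution over profiles is an {\em $\varepsilon$-coarse correlated equilibrium} if no agent gains more than $\varepsilon$ in expectation by switching to a fixed report. In the Bayesian setting, the valuations are drawn from a known prior, and each agent chooses a possibly random report knowing only its own valuation. These strategies form a {\em Bayes--Nash equilibrium} if, almost surely, no agent can increase its expected payoff conditional on its valuation.

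\begin{theorem}
Consider Balanced Trading Post with normalized monotone subadditive valuations.
\begin{enumerate}
\item[(a)] Every $\varepsilon$-coarse correlated equilibrium $\mu$ satisfies $OPT(v')\le(\sqrt{n/2}+16)(SW(\mu)+n\varepsilon)$.
\item[(b)] If the valuations are drawn independently, then every Bayes--Nash equilibrium has expected welfare at least $\E\,OPT(v')/(\sqrt{n/2}+16)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), Lemmas~\ref{lem:flat} and~\ref{lem:sample} show that the numbers $\pi_i=\E_{v\sim\mu}\,u_i(v)+\varepsilon$ satisfy (\ref{eq:guarantees}). Now apply Lemma~\ref{lem:aggregate}.

For (b), let $\mu$ be the unconditional distribution of the equilibrium reports, with expected prices $\bar p$ and scarcity $\bar\gamma$. Let $\pi_i(v'_i)$ be the expected payoff of agent $i$ conditional on $v'_i$. By independence, conditioning on $v'_i$ does not change the distribution of $v_{-i}$. So Lemmas~\ref{lem:flat} and~\ref{lem:sample} apply with the same $\mu$ for every valuation of agent $i$. Thus, almost surely, the numbers $\pi_i(v'_i)$ satisfy (\ref{eq:guarantees}), and Lemma~\ref{lem:aggregate} gives
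\[
OPT(v')\ \le\ \big(\sqrt{n/2}+16\big)\sum_{i\in I}\pi_i(v'_i).
\]
Taking expectations over $v'$ completes the proof.
\end{proof}

\end{document}
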